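# Comparing Value Functions of Individualized Treatment Regimes with More Confounders than Individuals: Minimax Bounds under a Logistic Propensity Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the comparison of two individualized treatment regimes from $m$ observational records when the number $p$ of confounders may exceed $m$. We assume a logistic propensity score whose coefficient vector has bounded norm but need not be sparse, sub-Gaussian covariates with an unknown well-conditioned distribution, and an outcome with bounded fourth moment. Covariate entries may be missing independently, at unknown stratum-specific rates bounded away from one, provided each regime uses boundedly many incomplete covariates. No outcome model or imputation model is assumed. We prove that the minimax root mean squared error for the value difference is of order

$$m^{-1/2}+m^{-\Theta(1)/\log(1+p/m)} .$$

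Uniformly consistent estimation is therefore possible exactly when $p\le m^{1+o(1)}$. The lower bound already holds for complete Gaussian data with a linear outcome, and it excludes root-$m$ inference once $p/m$ exceeds a constant. For complete covariates, in the limit of small propensity coefficients and large $p/m$, we also determine the constant in the exponent.

## 1 Introduction

An individualized treatment regime (ITR) assigns treatment according to a person's covariates. Its value is the mean outcome in a population that follows it [2]. Before recommending an ITR, an investigator needs to know whether its value differs from that of a competitor, such as treating everyone alike.

Lu et al. [1] proposed a t-test for this purpose. They learn the rules and a propensity score on a training set, compare inverse weighted values on a test set, and handle missing covariates by multiple imputation. An attraction of their method is that it needs no model for the outcome. Its justification does need a root-$n$ consistent propensity parameter, and they name high-dimensional data, such as metabolic and genetic measurements, as future work. Such data can contain more confounders than individuals, each with a small effect, and no complete record. The propensity score then cannot be estimated consistently. We ask whether two regimes can still be compared, and how accurately.

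Several lines of work address parts of this question. Without an outcome model, Su et al. [3] showed that inverse weighting with a fitted logistic model is root-$m$ consistent up to about $p=m^{1/2}$, and their bias correction reaches about $p=m^{2/3}$. Chang and Kuchibhotla [4], using expansions related to higher-order influence functions [5], reached $p\log^2m=o(m)$ for regression and precision matrix functionals. These methods start from a consistent pilot estimate. Celentano and Wainwright [6] and Chen et al. [7] treat $p$ proportional to $m$. They model the outcome, work mainly with Gaussian covariates, and rely on knowledge of the covariate covariance when $p>m$.

The closest precedent concerns explained variance in regression. Kong and Valiant [8] combined polynomial approximation with U-statistics to estimate it within a fixed error $\epsilon$ from about $p^{1-c/\log(1/\epsilon)}$ observations, with an unknown well-conditioned covariance. Verzelen and Gassiat [9] showed that consistency fails in that problem when $p\ge m^{1+c}$. To our knowledge, the lower bounds for unknown covariance in this literature concern fixed accuracy and do not reach $p=Cm$. For missing covariates, we use a corrected score in the sense of Nakamura [10]. Ray Choudhury et al. [11] recently gave an imputation-free method for logistic regression with missing covariates, and we do not claim the correction itself as new.

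Under Assumptions 1–3 below, this paper makes three contributions. 1) We construct a polynomial-time estimator of the value difference that needs no pilot estimate. It converges polynomially fast whenever $p=O(m)$ and is consistent whenever $p\le m^{1+o(1)}$. 2) We prove a lower bound whose exponent has the same order for all $m$ and $p$. 3) For complete covariates, we identify the constant in the exponent as the propensity coefficients become small and $p/m$ becomes large. The upper bound rests on a Gaussian comparison that controls U-statistics of every order for a nonlinear estimating equation. The lower bound rests on integration by parts under a posterior distribution.

Section 2 presents the estimator and the tests. Section 3 gives the lower bound and the minimax results. Section 4 discusses limitations. All proofs are in Appendix A.

## 2 Methods

Let $X\in\mathbb R^p$ be the covariates, which may include an intercept, $A\in\{-1,1\}$ the treatment, and $Y$ the outcome. The rules $d_1,d_2$ may be learned in any way from an independent training set. We condition on that set and treat them as fixed. The test set consists of $m\ge2$ independent, identically distributed records. With $\pi_0(a|x)=P(A=a\mid X=x)$, the target is

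$$\Delta=V(d_1)-V(d_2),\qquad V(d)=E\left[\frac{Y\,1\{A=d(X)\}}{\pi_0(A|X)}\right].$$

This is a causal contrast when there is no unmeasured confounding. Fix $M\ge10$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $M$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm.

### 2.1 Propensity Score

**Assumption 1.** $\pi_0(a|x)=(1+e^{-2a\theta_0^Tx})^{-1}$ for some $\theta_0$ with $|\theta_0|\le M$.

**Assumption 2.** $Ee^{u^TX}\le Me^{M|u|^2}$ for all $u\in\mathbb R^p$, $\;E(XX^T)\succeq M^{-1}I$, and $EY^4\le M$.

Assumption 2 bounds the condition number of $E(XX^T)$. It does not require Gaussian or independent coordinates, and it imposes no form on $E(Y\mid X,A)$.

### 2.2 Missing Covariates

The treatment, the outcome, and the covariates outside a set $\mathcal J$ are always observed. For $l\in\mathcal J$, let $R_l=1$ if $X_l$ is observed and $R_l=0$ otherwise. Write $O$ for the observed record.

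**Assumption 3.** A stratum $S$ is a known function of the always observed covariates, and each of its values has probability at least $1/M$. Given $(X,A,Y)$, the $R_l$ are independent, with unknown success probabilities $\nu_{l,S}\ge1/M$. Each rule depends on at most $M$ covariates in $\mathcal J$.

This mechanism is modeled on the simulations of [1], where the missingness rate depends on the sign of a fully observed covariate. The probability of a complete record may be exponentially small in $p$. The rules may depend arbitrarily on the always observed covariates.

### 2.3 Value Function

Let $\omega=(\theta,\lambda)$, where $\lambda=(\lambda_{l,s})$ stands for the inverse observation probabilities. The true parameter is $\omega_0=(\theta_0,(1/\nu_{l,s}))$. Put $\xi_l=R_l\lambda_{l,S}$ for $l\in\mathcal J$ and $\xi_l=1$ otherwise. Let $\mathcal I\subseteq\mathcal J$ be the set of incomplete covariates used by the two rules. Define

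$$L(O;\omega)=\prod_{l=1}^p\{1+\xi_l(e^{-A\theta_lX_l}-1)\},\qquad 
\psi(O;\omega)=\Big(\nabla_\theta L,\ \big(1\{S=s\}(R_l\lambda_{l,s}-1)\big)_{l,s}\Big),$$

$$f(O;\omega)=Y\big[1\{A=d_1(X)\}-1\{A=d_2(X)\}\big]\Big(\prod_{l\in\mathcal I}\xi_l\Big)
\Big[1+\prod_{l\in\mathcal I}e^{-2A\theta_lX_l}\prod_{l\notin\mathcal I}\{1+\xi_l(e^{-2A\theta_lX_l}-1)\}\Big].$$

All three are observable. At the true $\lambda$, $L$ is unbiased for the exponential loss $Ee^{-A\theta^TX}$, which is minimized at $\theta_0$ [12]. Hence $E\psi(O;\omega_0)=0$. Conditioning on $(X,A,Y)$ also gives $Ef(O;\omega_0)=\Delta$.

We use the estimating equation only through a formal expansion of its solution. Take $k$ disjoint folds of the test set, each of size $\lfloor m/k\rfloor$. Let $g_i(\omega)$ and $f_i(\omega)$ be the averages over fold $i$ of $g(O;\omega)=\omega-\psi(O;\omega)$ and $f(O;\omega)$. The equation

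$$\omega=\sum_{i=1}^k\zeta_i\,g_i(\omega)\tag{1}$$

has a unique solution $\omega(\zeta)$ as a formal power series in $\zeta_1,\dots,\zeta_k$. For $U\subseteq\{1,\dots,k\}$, let $c_U$ be the coefficient of $\prod_{i\in U}\zeta_i$ in $\sum_i\zeta_if_i(\omega(\zeta))$. The estimator is

$$\hat\Delta_k=\sum_{j=1}^k a_j\,\frac{(k-j)!}{k!}\sum_{|U|=j}c_U ,\tag{2}$$

where $a_j$ is the sum of the Taylor coefficients of $\varphi(u)^j$ through degree $k$, and

$$\varphi(u)=-b^{-1}\log\{1-(1-e^{-b})u\}\tag{3}$$

for a sufficiently large constant $b=b(M)$. The map (3) comes from Barvinok's interpolation method [13]. Using each fold at most once in a term is a form of color coding [14].

To compute (2), iterate (1) $k$ times from zero and discard every term containing some $\zeta_i^2$. Each series then has at most $2^k$ terms. For $k=O(\log m)$, the number of arithmetic operations is polynomial in $m$ and $p$.

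### 2.4 Bias and Variance

**Proposition 1.** *Under Assumptions 1–3, there is $\rho=\rho(M)>1$ such that, for all $p$ and all $1\le k\le m$,*

$$|E\hat\Delta_k-\Delta|\le C\rho^{-k},\qquad 
\operatorname{Var}(\hat\Delta_k)\le\frac Cm\sum_{j=0}^{k-1}\left\{\frac{C(p+k)}m\right\}^{j}.\tag{4}$$

When $p>m$, each additional order divides the bias bound by $\rho$ and multiplies the variance bound by about $p/m$. Since the variance starts at $1/m$, about $\log m/\log(p/m)$ orders are affordable when $p/m$ is large.

### 2.5 Comparison Between Value Functions

**Theorem 1.** *Under Assumptions 1–3, some $k=O(\log m)$ depending only on $(m,p,M)$ gives*

$$\{E(\hat\Delta_k-\Delta)^2\}^{1/2}\le\epsilon_{m,p}:=C\left(m^{-1/2}+m^{-c/\log(1+p/m)}\right).$$

*The test that rejects $\Delta=0$ when $|\hat\Delta_k|>\epsilon_{m,p}/\sqrt\alpha$ has level $\alpha$. Its power is at least $1-\alpha$ when $|\Delta|\ge2\epsilon_{m,p}/\sqrt\alpha$.*

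When $p=o(m)$, the same estimator gives an ordinary t-test. Let $f_0=Ef$ and $\psi_0=E\psi$, and define the usual influence function

$$\iota(O)=f(O;\omega_0)-\Delta-Df_0(\omega_0)\{D\psi_0(\omega_0)\}^{-1}\psi(O;\omega_0).$$

**Proposition 2.** *Suppose Assumptions 1–3 hold, $p=o(m)$, and $\operatorname{Var}(\iota)$ is bounded away from zero. Fix $q\ge2$, and compute (2) on $q$ disjoint batches of size $\lfloor m/q\rfloor$ with $k=\lceil\log m/\log\rho\rceil$. Let $\bar\Delta$ and $\hat s$ be the sample mean and standard deviation of the $q$ estimates. Then $\sqrt q(\bar\Delta-\Delta)/\hat s\to t_{q-1}$ in distribution.*

## 3 Optimality

For $\kappa>1$ and $\eta>0$, let $\mathcal N(\kappa,\eta)$ be the following Gaussian model. No entries are missing, $A$ is uniform, and $X\mid A\sim N(A\mu,\Sigma)$. Given $(X,A)$, the outcome is normal with linear mean and constant variance. The parameters satisfy

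$$I\preceq E(XX^T)\preceq\kappa I,\qquad|\Sigma^{-1}\mu|\le\eta,\qquad EY^4\le10.$$

The rules are $d_1\equiv1$ and $d_2\equiv-1$. This model satisfies Assumptions 1–3 with $\theta_0=\Sigma^{-1}\mu$ whenever $M\ge\max(10,\kappa,\eta)$. Put

$$r_\kappa=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad k^*=\frac{\log m}{\log(p/m)}.$$

**Theorem 2.** *For every $\varepsilon>0$ there is $C=C(\kappa,\eta,\varepsilon)$ with the following property. If $p\ge Cm$, then every test of $\Delta=0$ with level $\alpha$ on $\mathcal N(\kappa,\eta)$ has power at most $\alpha+C\sqrt{m/p}$ at some distribution in $\mathcal N(\kappa,\eta)$ with*

$$|\Delta|\ge C^{-1}r_\kappa^{-(1+\varepsilon)k^*}.$$

Let $\mathcal R(m,p)$ be the minimax root mean squared error for $\Delta$ under Assumptions 1–3, maximized over the choice of $\mathcal J$, strata and rules. Our main result combines the two bounds.

**Theorem 3.** *For all $m\ge2$ and $p\ge1$,*

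$$c\left(m^{-1/2}+m^{-C/\log(1+p/m)}\right)\le\mathcal R(m,p)\le C\left(m^{-1/2}+m^{-c/\log(1+p/m)}\right).$$

*Moreover:*

1. *As $m\to\infty$, $\mathcal R(m,p)\to0$ if and only if $\limsup\log p/\log m\le1$.*
2. *The rate $m^{-1/2}$ is attained when $p\le cm$ and is unattainable when $p\ge Cm$.*
3. *Fix a sufficiently small $\epsilon>0$ and let $p$ be sufficiently large. The worst-case sample size needed to test $\Delta=0$ against $|\Delta|\ge\epsilon$, with level $0.05$ and power $0.8$, lies between $p^{1-C/\log(1/\epsilon)}$ and $p^{1-c/\log(1/\epsilon)}$.*

Thus missing entries, non-Gaussian covariates and an unrestricted outcome regression together change the exponent by at most a constant factor relative to the Gaussian model.

The constant can be identified when treatment depends weakly on the covariates. Let $M\ge\max(10,\kappa)$. Define $\mathcal R_{\kappa,\eta}$ like $\mathcal R$, but with complete covariates, $I\preceq E(XX^T)\preceq\kappa I$ and $|\theta_0|\le\eta$. The covariates may still be non-Gaussian and the outcome regression arbitrary.

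**Theorem 4.** *For every $\varepsilon\in(0,1)$ and all sufficiently small $\eta>0$, there is $C=C(M,\kappa,\eta,\varepsilon)$ such that, whenever $p\ge Cm$,*

$$C^{-1}r_\kappa^{-(1+\varepsilon)k^*}\le\mathcal R_{\kappa,\eta}(m,p)\le C\,r_\kappa^{-(1-\varepsilon)k^*}.$$

The number $1/r_\kappa$ is the worst-case convergence factor of the conjugate gradient method. In this sense, the sample is worth $k^*$ conjugate gradient steps on the population estimating equation.

## 4 Discussion

Under Assumptions 1–3, two regimes can be compared consistently from a sample that is a vanishing fraction of the number of confounders. Theorem 3 shows where this stops being possible and gives the order of the error exponent in every dimension.

The results have several limitations. The constants in the two exponents of Theorem 3 differ, and we match them only in the limit of Theorem 4. The tuning parameters and the critical value in Theorem 1 require a bound on $M$. We prove a limiting distribution only for $p=o(m)$. The propensity model must be correct, and Assumption 3 is narrower than general missingness at random. Finally, we have not optimized the constants or run simulations, so performance at practical sample sizes remains to be studied.

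## Appendix A: Proofs

### A.1 Upper bounds

We allow complex $\omega$, with norm $\|\omega\|=\max(|\theta|,\max_{l,s}|\lambda_{l,s}|)$. Its dimension is $d\le(M+1)p$. Write $H(O)=(g(O;\cdot),f(O;\cdot))$ and $H_0=EH(O)=(g_0,f_0)$. Values of $H$ carry the norm $\max(\|g\|,|f|)$, with dual norm $\|\cdot\|_*$.

**Lemma 1.** *For $r\ge1$, $\|\omega\|\le r$ and $\|v\|_*\le1$, both $E|L(O;\omega)|^{12}$ and $E|v^TH(O)(\omega)|^3$ are bounded by a constant depending only on $(M,r)$.*

*Proof.* Constants here may depend on $r$. For complex $y$ and $|\xi|\le r$,

$$\log|1+\xi(e^y-1)|\le\operatorname{Re}(\xi y)+C\min(|y|^2,|y|).$$

For $|y|\le1$ this follows from $\log|1+z|\le\operatorname{Re}z+|z|^2/2$. For $|y|>1$ the left side is at most $C|y|$.

Apply this with $y_l=-A\theta_lX_l$. By Hölder's inequality, it suffices to bound the expectations of

$$e^{a\sum_l\operatorname{Re}(\xi_ly_l)},\qquad e^{a\sum_{l\in\mathcal L}|y_l|},\qquad e^{a\sum_{l\notin\mathcal L}|y_l|^2}$$

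for a constant $a$, where $\mathcal L=\{l:|\theta_l|^2>1/(8aM)\}$.

For the first, sum over the at most $2M$ values of $(S,A)$, condition on $(X,A,Y)$, and drop the indicator of $(S,A)$. Each summand is then an average of terms $Ee^{u^TX}$ with $|u|\le ar^2$.

For the second, $|\mathcal L|\le8aMr^2$. Sum over the signs of the $X_l$, $l\in\mathcal L$, and use Assumption 2.

For the third, introduce independent standard normal variables $N_l$. The expectation equals

$$Ee^{\sqrt{2a}\sum_{l\notin\mathcal L}N_l|\theta_l|X_l}\le M\prod_{l\notin\mathcal L}(1-4aM|\theta_l|^2)^{-1/2}\le Me^{4aMr^2}.$$

This proves the bound for $L$. Cauchy's formula on a larger ball gives the same bound for each derivative of $L$ in a unit direction. The $\lambda$ components of $g$ are bounded. The product inside the last bracket of $f$ is $L$ with $2\theta$ in place of $\theta$ and $\xi_l=1$ on $\mathcal I$. Since $|\mathcal I|\le2M$ and $EY^4\le M$, Hölder's inequality bounds $E|f|^3$. ∎

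Consequently $EL$ and $H_0$ are entire. On each fixed ball, Cauchy's formula bounds their derivatives of any fixed order, uniformly in $p$.

For a radius $r_0$, let $\mathcal B$ be the separable Banach space of pairs $H=(g,f)$ that are holomorphic on $\|\omega\|<r_0$ and continuous on its closure, with the supremum norm.

**Lemma 2.** *There are $r_0,\delta>0$, depending only on $M$, with the following property. If $\|H-H_0\|\le\delta$, the equation $\omega=tg(\omega)$ has a solution $\omega(t,H)$ of norm less than $r_0$ that is holomorphic in $t$ on the complex $\delta$-neighborhood of $[0,1]$. Moreover, $\omega(1,H_0)=\omega_0$.*

*Proof.* For $H=H_0$ and $t\in[0,1]$, the equation is $(1-t)\omega+t\psi_0(\omega)=0$. With $P_s=P(S=s)$, its $\lambda$ component is solved by

$$\lambda_{l,s}(t)=\frac{tP_s}{1-t+tP_s\nu_{l,s}}.$$

Here $\nu_{l,s}\lambda_{l,s}(t)\in[0,1]$ and $|\lambda_{l,s}(t)-\lambda_{l,s}(1)|\le M^3(1-t)$. Therefore

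$$L_t(\theta):=EL(O;\theta,\lambda(t))=E\exp\Big(-A\sum_l\tilde R_l\theta_lX_l\Big),$$

where, given $(X,A,Y)$, the $\tilde R_l$ are independent Bernoulli variables with means $\nu_{l,S}\lambda_{l,S}(t)$, and $\tilde R_l=1$ off $\mathcal J$. In particular, $L_t$ is convex on $\mathbb R^p$.

The variables $\tilde R$ and $A$ are independent given $X$, and $E(e^{-Ah}\mid X)$ is minimized at $h=\theta_0^TX$. Hence $L_t(\theta)\ge L_1(\theta_0)$ for all real $\theta$. The derivative bounds give $L_t(\theta_0)\le L_1(\theta_0)+C(1-t)$.

For $t<1$, let $\theta(t)$ minimize $(1-t)|\theta|^2/2+tL_t(\theta)$, and put $\theta(1)=\theta_0$. Comparison with $\theta_0$ yields $|\theta(t)|^2\le M^2+2C$. Thus $\omega(t)=(\theta(t),\lambda(t))$ solves the equation, and we can choose $r_0$ with $\|\omega(t)\|\le r_0-1$.

For a real unit vector $u$ and real $|\theta|\le r_0$, Cauchy–Schwarz gives

$$M^{-2}\le E\{e^{-A\theta^TX}(u^TX)^2\}\,E\{e^{A\theta^TX}(u^TX)^2\}\le C\,u^T\nabla^2L_1(\theta)u.$$

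So $\nabla^2L_t\succeq\max\{0,c-C(1-t)\}I$, and $(1-t)I+t\nabla^2L_t\succeq c'I$ on this ball. The minimizer is therefore unique in the ball, and the path $\omega(t)$ is continuous.

The Jacobian $\mathcal A_t=I-tDg_0(\omega(t))$ is block triangular. Its $\lambda$ block is diagonal with entries at least $M^{-2}$, and its off-diagonal block is bounded. Hence $\|\mathcal A_t^{-1}\|\le C$.

Now take $t_0\in[0,1]$, $|t-t_0|\le2\delta$ and $\|H-H_0\|\le\delta$. On the ball of radius $\delta_1\le1/2$ about $\omega(t_0)$, consider

$$\omega\mapsto\omega-\mathcal A_{t_0}^{-1}\{\omega-tg(\omega)\}.\tag{5}$$

Its derivative has norm at most $C(\delta_1+\delta)$, and it moves the center by at most $C\delta$. Choose $\delta_1$ small and then $\delta$ much smaller. The map is then a contraction of the ball. Its unique fixed point is holomorphic in $t$ and lies within $2C\delta$ of the center.

For $H=H_0$ and $t\in[0,1]$, continuity of the path shows that this fixed point is $\omega(t)$. Centers with parameters at most $2\delta$ apart are thus within $2C\delta$ of each other. By uniqueness, the local solutions on the discs $|t-t_0|<\delta$ agree on overlaps. ∎

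The next lemma uses the fact that the second moment of a multilinear form depends only on the covariance of its arguments. We may therefore replace the data by a Gaussian random function.

**Lemma 3.** *For a bounded symmetric $j$-linear form $T$ on $\mathcal B$ and independent records $O_1,\dots,O_j$,*

$$E\,|T(H(O_1)-H_0,\dots,H(O_j)-H_0)|^2\le\|T\|^2\,\frac{C^j(d+j)^{j-1}}{(j-1)!}.$$

*Proof.* Let $\mathcal K=\{(\omega,v):\|\omega\|\le r_0,\ \|v\|_*\le1\}$. This is a balanced convex body of complex dimension $d'=2d+1$. For entire $H$, the mean value property on translates of $\mathcal K$ and Jensen's inequality give, for $a\ge1$,

$$\|H\|^a\le\frac{4^{d'}}{\operatorname{vol}(2\mathcal K)}\int_{2\mathcal K}|v^TH(\omega)|^a.\tag{6}$$

In particular $E\|H(O)\|^3<\infty$, so expectations commute with bounded linear maps.

Let $(\chi_i)$ be a real orthonormal basis of the mean-zero functions in $L^2(O)$, and put $h_i=E\{\chi_i(O)H(O)\}$. Lemma 1 and Bessel's inequality give $\sum_i|v^Th_i(\omega)|^2\le C$ on $2\mathcal K$. Thus $\|\sum_iz_ih_i\|\le C|z|$, and by duality

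$$\sum_i|T_1(h_i)|^2\le C\|T_1\|^2\quad\text{for every linear form }T_1.\tag{7}$$

Let $\Gamma=\sum_{i\le n}N_ih_i$, where the $N_i$ are independent standard complex normal variables. For an integer $a$, we have $E|v^T\Gamma(\omega)|^{2a}\le a!\,C^a$ on $2\mathcal K$. Apply (6) with exponent $2(d'+j)$, and then Jensen's inequality, to get

$$E\|\Gamma\|^{2(j-1)}\le\{C(d+j)\}^{j-1}.$$

Distinct monomials in the $N_i$ are orthogonal, and $E|N_i|^{2a}=a!$. Together with the symmetry of $T$ and (7), this gives

$$(j-1)!\sum_{i_1,\dots,i_j\le n}|T(h_{i_1},\dots,h_{i_j})|^2
=E\sum_{i\le n}|T(\Gamma,\dots,\Gamma,h_i)|^2\le C\|T\|^2E\|\Gamma\|^{2(j-1)}.$$

Let $n\to\infty$. By Parseval's identity, the sum on the left tends to the required second moment. ∎

**Proof of Proposition 1.** Put $\Psi(t,H)=tf(\omega(t,H))$. Solving $\omega=tg(\omega)$ recursively shows that $\Psi(t,H)=\sum_{j\ge1}t^j\Psi_j(H)$ near $t=0$. Here $\Psi_j$ is a continuous homogeneous polynomial of degree $j$ on $\mathcal B$.

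Take $b>2/\delta$ and $\rho=(1-e^{-b-1})/(1-e^{-b})$. For $|u|\le\rho$, the real part of $\varphi(u)$ lies in $[-1/b,1+1/b]$, and its imaginary part is at most $\pi/(2b)$ in absolute value. Also $\varphi(0)=0$ and $\varphi(1)=1$. By Lemma 2, $\Psi(\varphi(u),H)$ is holomorphic and bounded by $C$ on this disc. Its Taylor coefficients through degree $k$ sum to

$$\Phi(H)=\sum_{j=1}^ka_j\Psi_j(H).$$

Cauchy's estimate therefore gives

$$|\Phi(H)-\Psi(1,H)|\le C\rho^{-k},\qquad|\Phi(H)|\le C\qquad\text{for }\|H-H_0\|\le\delta.\tag{8}$$

Cauchy's formula on a polydisc with radii $\delta/j$ then gives $\|D^j\Phi(H_0)\|\le C(j/\delta)^j$.

Let $H_i=(g_i,f_i)$ be the fold means. For $|U|=j$, the coefficient $c_U$ is $j!$ times the symmetric multilinear form of $\Psi_j$, evaluated at $(H_i)_{i\in U}$. So (2) is symmetric in the folds, is affine in each, and equals $\Phi(H)$ when all $H_i=H$. By polarization, these properties determine it uniquely. Taylor's formula at $H_0$ thus yields the exact identity

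$$\hat\Delta_k=\Phi(H_0)+\sum_{j=1}^k\frac{(k-j)!}{k!}\sum_{|U|=j}D^j\Phi(H_0)\big[(H_i-H_0)_{i\in U}\big].\tag{9}$$

The terms indexed by $U$ are centered and mutually orthogonal. Since $\Psi(1,H_0)=\Delta$, (8) proves the bias bound.

Write $N=\lfloor m/k\rfloor$. By Lemma 3, the terms of order $j$ have total variance at most

$$\frac{(k-j)!}{k!\,j!}\,N^{-j}\,\frac{C^jj^{2j}(d+j)^{j-1}}{(j-1)!}\le\frac{(C')^j(p+j)^{j-1}}{m^j}.\tag{10}$$

We used $k!/(k-j)!\ge(k/e)^j$, $\;j!\ge(j/e)^j$ and $kN\ge m/2$. Summing over $j$ proves (4). ∎

**Proof of Theorem 1.** For bounded $m$, take $k=1$ and enlarge $C$. If $m$ is large and $p\le c_0m$ for a small constant $c_0$, take $k=\lceil\log m/\log\rho\rceil$. The sum in (4) is then bounded, so the error is at most $Cm^{-1/2}$.

If $p>c_0m$, choose $C_1$ such that $C_1p/m\ge2$ and the variance is at most $Cm^{-1}(C_1p/m)^{k-1}$ for all $k\le m$. Take $k=\lceil\log m/\log(C_1\rho^2p/m)\rceil$. The variance is then at most $C\rho^{-2(k-1)}$, so

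$$\{E(\hat\Delta_k-\Delta)^2\}^{1/2}\le C\rho^{-\log m/\log(C_1\rho^2p/m)}.\tag{11}$$

In this range $\log(C_1\rho^2p/m)\le C\log(1+p/m)$, which proves the error bound. The claims about the test follow from Markov's inequality. ∎

**Proof of Proposition 2.** In each batch, the bias is $O(1/m)$. By (10), the terms of order at least two in (9) have variance $O\{(p+k)/m^2\}=o(1/m)$.

By (8), $\Psi(1,\cdot)$ is a uniform limit of polynomials and hence holomorphic. Cauchy's estimate shows that $D\Phi(H_0)$ is within $C\rho^{-k}$ of $T_1=D_H\Psi(1,H_0)$. Implicit differentiation gives $T_1(H(O)-H_0)=\iota(O)$.

By Lemma 1, any $\chi\in L^{3/2}$ satisfies $|E\chi\iota|=|T_1(E[\chi\{H(O)-H_0\}])|\le C\|\chi\|_{3/2}$. Hence $E|\iota|^3\le C$. By Lyapunov's theorem, the standardized batch estimates converge jointly to independent standard normal variables. The continuous mapping theorem completes the proof. ∎

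### A.2 Lower bound

We place the difference between two hypotheses at the far end of a hidden chain of covariate directions. Tridiagonal chains play a similar role in lower bounds for optimization [15].

Fix $\tau>0$ with $1+4\tau^2<\kappa$, and let $\beta=\min\{1/2,\eta/(2\tau)\}$. Constants in this subsection may depend on $(\kappa,\eta,\tau)$. Put $p'=\lfloor p/2\rfloor$ and $\gamma=\sqrt{m/p'}$, and assume that $\gamma$ is sufficiently small. Let $1\le K\le2\sqrt m$ be an integer and let $s\in[0,1]$.

Draw $u_1,\dots,u_{K+1}$ independently from $N(0,I_{p'})$, once for the whole sample. For each individual, independently draw a uniform $A$ and standard normal variables $Y,W_1,\dots,W_K$. Set

$$W_0=\beta(A+Y),\qquad Z_j=\tau(W_{j-1}+W_j)\ \ (1\le j\le K),\qquad Z_{K+1}=\tau sW_K,$$

$$X=\frac1{\sqrt{p'}}\Big(\sum_{j=1}^KZ_ju_j,\ \ Z_{K+1}u_{K+1}\Big)+N(0,I_{2p'}).$$

If $p$ is odd, append an independent standard normal coordinate. Let $\mathbb P_s$ be the law of the observed sample $\mathcal D$, averaged over the $u_j$. Write $w_j,z_j\in\mathbb R^m$ for the vectors of values of $W_j,Z_j$ across individuals.

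**Lemma 4.** *There are constants $C,C_2$, independent of $K$ and $s$, such that*

$$\big\{E\|E(w_Kw_K^T\mid\mathcal D)\|_F^2\big\}^{1/2}\le Cm(C_2\gamma)^{2K}+CK\sqrt m.$$

*Proof.* The indices $1,\dots,K$ belong to the first half of the covariates, and $K+1$ belongs to the second. For an index $j$, write the $m\times p'$ data matrix of its half as

$$\mathbf X=p'^{-1/2}\sum_iz_iu_i^T+\Xi,\qquad G=\mathbf X\mathbf X^T/p'.$$

Here and below, sums over $i$ run over that half, and $\Xi$ is the noise matrix.

Given the $z_i$, the columns of $\mathbf X$ are independent $N(0,I+\sum_iz_iz_i^T/p')$. An $a\times a'$ standard Gaussian matrix with $a\ge a'$ has all singular values within $\sqrt{a'}+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$ [16]. Apply this to the Gaussian variables in the $w_j$, and to the whitened matrix $\mathbf X^T$. It follows that the $\mathcal D$-measurable event

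$$\mathcal E=\{|w_0|\le C\sqrt m,\ \ \|G-I\|_{\rm op}\le C\gamma\text{ for both halves}\}$$

has probability at least $1-Ce^{-m}$.

Define $v_j=\Xi u_j/\sqrt{p'}$, $\;x_j=\mathbf Xu_j/\sqrt{p'}$ and $J_{ij}=E(Z_iZ_j)$. The matrix $J$ is tridiagonal with bounded entries. Put

$$e_j=\sum_iz_i\Big(\frac{u_i^Tu_j}{p'}-1\{i=j\}\Big),\qquad e_j'=\sum_ix_i\,\frac{z_i^Tz_j-mJ_{ij}}{p'}.$$

Then $x_j=v_j+z_j+e_j$. In every fixed $L^a$ norm, $|v_j|$ and $|z_j|$ are $O(\sqrt m)$. The two kinds of scalar coefficient are $O(p'^{-1/2})$ and $O(\sqrt m/p')$. By Hölder's inequality, $|e_j|=O(K)$, $\;|x_j|=O(\sqrt m)$ and $|e_j'|=O(K)$ in those norms.

Let $F$ be either the scalar $1$ or the vector $w_K$, and let $n_F$ be $1$ or $\sqrt m$, respectively. For a random vector $x$, write

$$[x]=E(xF^T\mid\mathcal D),\qquad\|x\|_{\mathcal E}=\{E\,1_{\mathcal E}\|[x]\|_F^2\}^{1/2},$$

where $\|\cdot\|_F$ is the Frobenius norm. Jensen's inequality gives $\|e_j\|_{\mathcal E}+\|e_j'\|_{\mathcal E}\le CKn_F$.

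The posterior density of $(w_1,\dots,w_K,u_1,\dots,u_{K+1})$ is proportional to its standard Gaussian prior times $\exp(-\|\Xi\|_F^2/2)$ for each half. It has Gaussian tails, so we may integrate by parts. Doing so in $w_j$ gives

$$[w_j]=\tau[v_j]+\tau s_j[v_{j+1}]+1\{j=K,\ F=w_K\}\,I_m\qquad(1\le j\le K),\tag{12}$$

where $s_j=1$ for $j<K$ and $s_K=s$.

The gradient of the log density in $u_j$ is $-u_j+\mathbf X^Tz_j/\sqrt{p'}-\sum_iu_iz_i^Tz_j/p'$. Since $F$ does not depend on $u_j$, this gradient times $F^T$ has posterior mean zero. Multiplying on the left by $\mathbf X/\sqrt{p'}$ and substituting $x_i=v_i+z_i+e_i$ gives

$$[v_j]=(G-I)[z_j]-\gamma^2\sum_iJ_{ij}[v_i+z_i+e_i]-[e_j]-[e_j'].\tag{13}$$

Let $b_j=\max_{i\ge j}\|v_i\|_{\mathcal E}$ for $j\ge1$, and $b_0=\max(\|w_0\|_{\mathcal E},b_1)$. By (12), $\|w_j\|_{\mathcal E}\le Cb_j+n_F$ for $0\le j\le K$. Since $z_i$ involves only $w_{i-1}$ and $w_i$, (13) gives, for some $C\ge1$,

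$$b_j\le C\gamma\,b_{j-1}+C\gamma^2b_{\max(j-2,0)}+CKn_F\qquad(1\le j\le K+1).$$

Suppose $2C\gamma\le1/2$. The case $j=1$ gives $b_0\le\|w_0\|_{\mathcal E}+2CKn_F$, and induction gives $b_j\le(2C\gamma)^jb_0+2CKn_F$. Hence

$$\|w_K\|_{\mathcal E}\le C(C_2\gamma)^K\|w_0\|_{\mathcal E}+CKn_F.\tag{14}$$

We use (14) twice. With $F=1$, it bounds the $L^2$ norm of $1_{\mathcal E}|E(w_K\mid\mathcal D)|$ by $C\sqrt m(C_2\gamma)^K+CK$. With $F=w_K$, we have $[w_0]=w_0E(w_K\mid\mathcal D)^T$, because $w_0$ is observed. So $\|w_0\|_{\mathcal E}\le Cm(C_2\gamma)^K+CK\sqrt m$, and (14) proves the claim on $\mathcal E$. The complement contributes at most $E(1_{\mathcal E^c}|w_K|^4)\le C$ to the squared norm. ∎

**Proof of Theorem 2.** Choose

$$K=\left\lceil\frac{\log m}{2\log\{(C_2\gamma)^{-2}\}}\right\rceil,\qquad s=K^{-1/2}.$$

For small $\gamma$ we have $K\le2\sqrt m$, and Lemma 4 gives $E\|E(w_Kw_K^T\mid\mathcal D)\|_F^2\le CK^2m$.

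*Step 1: the two mixtures are close.* Reveal the treatments, the outcomes and the first half of the covariates. Their law does not depend on $s$. Then reveal the $p'$ columns of the second half one at a time.

Under $\mathbb P_0$, the next column is $N(0,I_m)$. Under $\mathbb P_s$, it is a mixture of $N(0,I_m+aww^T)$, where $a=\tau^2s^2/p'$ and $w$ follows the current posterior $\Pi$ of $w_K$. Let $\Pi'$ be $\Pi$ conditioned on $|w|^2\le4m$.

Relative to $N(0,I_m)$, the likelihood ratios for $w$ and $w'$ have inner product $\{1-a^2(w^Tw')^2\}^{-1/2}$. On the support of $\Pi'$, this is at most $1+a^2(w^Tw')^2$. The $\Pi'$ mixture therefore has chi-squared divergence, and hence Kullback–Leibler divergence, at most $a^2\|E_{\Pi'}ww^T\|_F^2$. Also,

$$\|E_{\Pi'}ww^T-E_\Pi ww^T\|_F\le2E_\Pi\big(|w|^21\{|w|^2>4m\}\big).$$

Any single component has Kullback–Leibler divergence at most $a^2|w|^4$. By convexity, the divergence for the next column is at most

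$$a^2\Big\{2\|E_\Pi ww^T\|_F^2+9E_\Pi\big(|w|^41\{|w|^2>4m\}\big)\Big\}.$$

By Jensen's inequality and Lemma 4, the first term in braces has expectation at most $CK^2m$. The second has bounded expectation. The chain rule gives

$$\mathrm{KL}(\mathbb P_s\,\|\,\mathbb P_0)\le Cp'a^2K^2m\le C\gamma^2.$$

By Pinsker's inequality, the total variation distance is at most $C\gamma$.

*Step 2: the values differ.* Given the $u_j$, write $X=B(A+Y,W_1,\dots,W_K)^T+N(0,I)$, and index the columns of $B$ from zero. Let $\mu$ be column zero and $\Sigma=I+BB^T$. Then $X\mid A\sim N(A\mu,\Sigma)$, and

$$Y\mid X,A\sim N\big(\mu^T\Sigma^{-1}X-AQ,\ 1-Q\big),\qquad Q=\mu^T\Sigma^{-1}\mu=1-\{(I+B^TB)^{-1}\}_{00}.$$

If the reported outcome is $Y+Ay$, the value difference is therefore $\Delta=2(y-Q)$.

We have $E(B^TB)=\tau^2\Lambda_s$, where $\Lambda_s$ is tridiagonal with diagonal $(\beta^2,2,\dots,2,1+s^2)$ and off-diagonal $(\beta,1,\dots,1)$. Moreover,

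$$E\|B^TB-\tau^2\Lambda_s\|_F^2\le CK^2/p'.\tag{15}$$

Let $Q_s^*$ be $Q$ with $B^TB$ replaced by $\tau^2\Lambda_s$, and let $T=I+\tau^2\Lambda_0$. The Sherman–Morrison formula gives

$$h:=Q_s^*-Q_0^*=\frac{\tau^2s^2\{(T^{-1})_{0K}\}^2}{1+\tau^2s^2(T^{-1})_{KK}},\qquad|(T^{-1})_{0K}|=\frac{\beta\tau^{2K}}{\det T}.$$

Put $r=r_{1+4\tau^2}$, so that $r+r^{-1}=2+\tau^{-2}$. The lower $K\times K$ block of $T$ is dominated by the tridiagonal Toeplitz matrix with diagonal $1+2\tau^2$ and off-diagonal $\tau^2$. That matrix has determinant $\tau^{2K}(r^{K+1}-r^{-K-1})/(r-r^{-1})$. Since $\det T$ is at most $T_{00}$ times the determinant of the lower block, $\det T\le C\tau^{2K}r^K$. Thus

$$c\,r^{-2K}/K\le h\le1.\tag{16}$$

For small $\gamma$, the choice of $K$ also ensures $K/h\le C\sqrt m$.

Call a draw of the $u_j$ regular if $\|B^TB-E(B^TB)\|_F\le c_1h$, where $c_1\le1/4$ is a small constant. By (15), a draw is regular with probability at least $1-C\gamma^2$ under either hypothesis. Now $E(XX^T)=I+B\operatorname{diag}(2,1,\dots,1)B^T$ given the $u_j$. For a regular draw, bounding row sums gives

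$$I\preceq E(XX^T)\preceq(1+4\tau^2+2c_1)I,\qquad|\Sigma^{-1}\mu|^2\le\beta^2\tau^2+c_1.$$

Also $E(Y+Ay)^4\le10$ for $|y|\le1$. With $c_1$ small, regular draws therefore give distributions in $\mathcal N(\kappa,\eta)$.

*Step 3: the hypotheses.* Let $\bar Q$ be the mean of $Q$ when $s=0$. For the null mixture, use $s=0$ and report $Y+AQ$, so that $\Delta=0$ exactly. For the alternative mixture, use $s=K^{-1/2}$ and report $Y+A\bar Q$.

As a function of $B^TB$, $Q$ is 1-Lipschitz. So (15) gives $|\bar Q-Q_0^*|\le CK/\sqrt{p'}\le C\gamma h\le h/4$. Every regular alternative therefore has $|\Delta|\ge h$.

It remains to compare the shifts $Q$ and $\bar Q$ when $s=0$. Let $v$ be column zero of $(I+B^TB)^{-1}$. The gradient of $Q$ in $B$ is $2Bvv^T$, whose Frobenius norm is at most one. Thus $Q$ is $C/\sqrt{p'}$-Lipschitz in the $u_j$, and the Gaussian Poincaré inequality gives $\operatorname{Var}(Q)\le C/p'$.

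Given the $u_j$, the divergence between the samples with the two shifts is $m(Q-\bar Q)^2/\{2(1-Q)\}$. Since $1/(1-Q)\le1+|\mu|^2$, Pinsker's inequality and Cauchy–Schwarz bound the averaged total variation distance by $C\gamma$.

Together with Step 1, this shows that the null and alternative mixtures are within $C\gamma$ in total variation. The same holds after conditioning on regular draws. Some regular alternative therefore has power at most $\alpha+C\gamma$.

Finally, $r\to r_\kappa$ as $1+4\tau^2\uparrow\kappa$. For any $\varepsilon'>0$, we have $2K\le2+(1+\varepsilon')k^*$ once $p/m$ is large, and $K\le C_{\varepsilon'}r_\kappa^{\varepsilon'K}$. Choosing $\tau$ and $\varepsilon'$ suitably, (16) gives $h\ge C^{-1}r_\kappa^{-(1+\varepsilon)k^*}$. ∎

### A.3 Minimax results

**Proof of Theorem 3.** The upper bound is Theorem 1.

An estimator with root mean squared error at most $h/8$ gives a test of $\Delta=0$ against $|\Delta|\ge h$ with both error probabilities at most $1/16$. Apply Theorem 2 with $\kappa=2$ and $\eta=\varepsilon=1$. This gives $\mathcal R\ge cm^{-C/\log(1+p/m)}$ whenever $p\ge C_3m$, for a large constant $C_3$.

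For every $p$, take $X\sim N(0,I)$ independent of $(A,Y)$, with $A$ uniform and $Y\mid A\sim N(Ay,1)$. The two-point bound for $y=0$ and $y=c/\sqrt m$ gives $\mathcal R\ge c'm^{-1/2}$. When $p<C_3m$, this dominates the other term once the constant in its exponent is large enough. The lower bound follows.

Statements 1 and 2 follow directly from the two bounds. For statement 3, take $m=\lfloor p^{1-a}\rfloor$ with $a\in(0,1)$. As $p\to\infty$, both $k^*$ and $\log m/\log(1+p/m)$ tend to $(1-a)/a$. Apply Theorem 1 with $a=c/\log(1/\epsilon)$ and Theorem 2 with $a=C/\log(1/\epsilon)$. Smaller samples cannot do better, since observations can be discarded. ∎

**Proof of Theorem 4.** The lower bound follows from Theorem 2 by the reduction just given.

For the upper bound, $\omega=\theta$ because the covariates are complete. Fix $\rho\in(1,r_\kappa)$, and replace (3) by the scaled Koebe function

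$$\varphi(u)=\frac4{\kappa-1}\,\frac{u/r_\kappa}{(1-u/r_\kappa)^2}.$$

It satisfies $\varphi(0)=0$ and $\varphi(1)=1$. On $|u|<r_\kappa$, it omits the ray $(-\infty,-1/(\kappa-1)]$. Hence $1-t+tx$ is bounded away from zero for $x\in[1,\kappa]$ and $t=\varphi(u)$ with $|u|\le\rho$. Since $D\psi_0(0)=E(XX^T)$, the matrices $I-tDg_0(0)$ have uniformly bounded inverses. Also,

$$|g_0(0)|=|E\{\tanh(\theta_0^TX)X\}|\le\kappa\eta.$$

Use the map (5) on a small ball about zero, with $I-tDg_0(0)$ in place of $\mathcal A_{t_0}$. If $\eta$ and $\delta$ are sufficiently small in terms of $(M,\kappa,\rho)$, it is a contraction for all $|u|\le\rho$ and $\|H-H_0\|\le\delta$. Its fixed point is holomorphic in $u$. At $u=1$ and $H=H_0$, the fixed point is $\theta_0$, which lies in the ball.

The proof of Proposition 1 now applies with this $\varphi$ and $\rho$, and so does (11). Take $\rho=r_\kappa^{1-\varepsilon/2}$. For $p/m$ sufficiently large, the right side of (11) is at most $Cr_\kappa^{-(1-\varepsilon)k^*}$. ∎
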